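\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mplang}{\textsf{MPLang}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\trrelu}{\mathsf{TrReLU}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\blue}{\mathsf{blue}}
\newcommand{\chain}{\mathsf{chain}}
\newcommand{\fan}{\mathsf{fan}}
\newcommand{\dm}{\mathord{\Diamond}}
\newcommand{\gl}{\mathord{\boxplus}}
\newcommand{\one}{\mathbf 1}
\newcommand{\uv}{\mathbf e}
\DeclareMathOperator{\rd}{depth}
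\DeclareMathOperator{\rs}{size}

\title{Every ReLU Counts:\\ Depth and Size Hierarchies for GNN-Style Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche showed that graph
neural networks (GNNs) with linear layers and eventually constant activations
cannot simulate a ReLU neuron, first for numerical and later for Boolean queries.
We prove that this separation is the first step of two infinite hierarchies. For
every $k$, we give a Boolean query defined by $k$ nested ReLU neurons that cannot
be defined with ReLU nesting depth $k-1$, and one defined by $k$ parallel ReLU
neurons that cannot be defined with $k-1$ ReLU neurons in any arrangement. The
competing network may have real coefficients, global readout, and any number of
linear and eventually constant neurons. Both hierarchies are strict even on
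graphs without node features. For classification with an inverse-polynomial
margin, the lower bounds also hold when sigmoid and tanh are free and ReLU may be
replaced by softplus, GELU, SiLU or ELU. This last statement fails without the
margin.
\end{abstract}

\section{Introduction}

\paragraph{Context.}
A graph neural network (GNN) alternates linear message passing with an activation
function. It assigns a number to each node, and the sign of that number gives a
Boolean query. Much is known about which queries a fixed GNN can express on graphs
of all sizes; see the survey \cite{KL}. The language \mplang{} \cite{GSV}
describes these computations by expressions in which linear steps and activations
can be combined freely.

The choice of activation matters. Benedikt et al.~\cite{BLMT} separated $\relu$
from eventually constant activations, such as truncated $\relu$, for GNNs without
linear layers. The main theorem of Barcel\'o et al.~\cite[Theorem~6.1]{View}
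gives a separation for numerical queries when linear layers are allowed. The same
authors then strengthened it to Boolean queries \cite{Power}, for real
coefficients and graphs with one Boolean feature. In both papers the separating
query has a single $\relu$ neuron, and the competing network has none.

\paragraph{Problems studied.}
Suppose that linear and eventually constant neurons cost nothing. One $\relu$
adds expressive power. Does a second one add more? Is some fixed number of
$\relu$ layers enough for all Boolean queries of $\relu$-GNNs?

The usual arguments for layer hierarchies do not answer these questions. Free
linear layers reach any fixed distance, so locality is of no use. Free truncated
$\relu$ layers express graded modal logic \cite{Logical}, so they already
distinguish any two nodes that message passing can distinguish. On graphs of
bounded degree they even express every Boolean query of a GNN without readout
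\cite[Theorem~11]{KL}.

\paragraph{Our results.}
Call a neuron a \emph{rectifier} if its activation has different slopes at
$-\infty$ and $+\infty$. For two explicit families of Boolean queries, we
determine exactly the nesting depth or the number of rectifiers needed
(Theorem~\ref{thm:main}).
\begin{itemize}
\item \underline{Depth.} The query $\chain_k$ uses $k$ nested $\relu$ neurons. It
cannot be expressed with rectifiers nested fewer than $k$ deep, however many of
them there are.
\item \underline{Size.} The query $\fan_k$ uses $k$ parallel $\relu$ neurons. It
cannot be expressed with fewer than $k$ rectifiers, however they are nested or
shared. Together, the two bounds determine all inclusions between the classes
given by a depth and a size bound (Corollary~\ref{cor:grid}).
\item \underline{Activation functions.} The bounds hold for all activations that
are affine near $-\infty$ and near $+\infty$. Under a margin condition they also
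cover sigmoid, tanh, softplus, GELU, SiLU and ELU, and that condition cannot be
dropped (Proposition~\ref{prop:margin}). For numerical queries, we extend the
separation of \cite{View} to all bounded activations
(Proposition~\ref{prop:numerical}).
\end{itemize}
The case $k=1$ yields the separations of \cite{View,Power}. To our knowledge, the
lower bounds are new for every $k\ge2$.

\paragraph{Types of embeddings and queries.}
The hierarchies are proved for Boolean queries on undirected graphs, so they also
hold for numerical queries. The separating queries have integer coefficients and
no global readout, while their competitors may have real coefficients and
readout. One Boolean feature suffices. With one additional truncated $\relu$, no
feature is needed.

\paragraph{Our techniques.}
As in \cite{Power}, we use dense graphs described by a small matrix of neighbour
counts, on which expressions eventually behave like polynomials. A network can
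only follow a decision boundary if it produces a multiple of the irreducible
polynomial that defines the boundary. Ordinary degree cannot exclude this, since
linear layers produce polynomials of any degree. Our main tool is a different
degree: we conjugate the matrix by a rotation and take the highest frequency in
the angle. Aggregation and readout commute with this change of basis, and each
rectifier raises the frequency by at most two.

\paragraph{Organization of the paper.}
Sections~\ref{sec:prelim} and~\ref{sec:language} contain the definitions.
Section~\ref{sec:main} proves the hierarchies, and Section~\ref{sec:bounded}
considers general bounded activations. Section~\ref{sec:conclusion} lists open
problems. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basics.}
We write $[k]=\{1,\dots,k\}$, $\relu(x)=\max\{0,x\}$ and
$\trrelu(x)=\relu(x)-\relu(x-1)$. The all-ones vector is $\one$, and the unit
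vectors are $\uv_i$. For a diagonal matrix $D$, we write $D(i)$ for $D_{ii}$.

\paragraph{Graphs and queries.}
Graphs $G=(V,E)$ are finite, simple and undirected. In a \emph{coloured} graph,
every node is red or blue. In a \emph{featureless} graph, nodes carry no
information. A \emph{numerical query} $Q$ assigns a real number $Q(G)(v)$ to each
node $v$ of each graph $G$. Its \emph{Boolean query} selects the nodes with
$Q(G)(v)>0$. Two numerical queries are \emph{Boolean equivalent} if they have the
same Boolean query.

\section{The Language \mplang{} and Its Rectifiers}\label{sec:language}

\subsection{The language}

We use \mplang{} \cite{GSV,View}, extended with the global readout of
\cite{Logical}. Its expressions are
\[
e\ ::=\ 1\mid\red\mid ae\mid e+e\mid\dm e\mid\gl e\mid\sigma(e),
\qquad a\in\R,\quad\sigma:\R\to\R .
\]
Here $\red$ is the indicator of the red nodes, and $\blue$ abbreviates $1-\red$.
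Scalar multiples, sums and \emph{activations} $\sigma$ are evaluated nodewise.
\emph{Aggregation} and \emph{readout} are given by
\[
(\dm e)(G)(v)=\sum_{\{u,v\}\in E}e(G)(u),\qquad
(\gl e)(G)(v)=\sum_{u\in V}e(G)(u).
\]
An expression is \emph{local} if it does not use $\gl$. Expressions over
featureless graphs do not use $\red$.

\subsection{Activation functions and rectifiers}

\begin{definition}[Affine tails]
Let $\sigma:\R\to\R$, and let $\alpha_-,\alpha_+,\beta_-,\beta_+\in\R$.
\begin{itemize}
\item $\sigma$ is \emph{eventually affine} if $\sigma(x)=\alpha_\pm x+\beta_\pm$
whenever $\pm x$ is large enough.
\item $\sigma$ is \emph{rapidly affine} if it is locally Lipschitz and, for every
$c>0$, we have $\sigma(x)=\alpha_\pm x+\beta_\pm+O(|x|^{-c})$ as $x\to\pm\infty$.
\end{itemize}
In either case $\alpha_\pm$ are the \emph{slopes} of $\sigma$, and $\sigma$ is
\emph{rectifying} if $\alpha_-\ne\alpha_+$.
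\end{definition}

Eventually affine functions need not be continuous. Those with both slopes zero
are the \emph{eventually constant} functions of \cite{BLMT,View}. The identity,
$\trrelu$, sigmoid and tanh are rapidly affine and not rectifying. The functions
$\relu$, leaky $\relu$, softplus, GELU, SiLU and ELU are rapidly affine and
rectifying.

\begin{definition}[Admissible expressions]
An expression $e$ is \emph{admissible} if at least one of the following holds.
\begin{itemize}
\item[(E)] All activations in $e$ are eventually affine.
\item[(M)] All activations in $e$ are rapidly affine, and $e$ has a
\emph{margin}: for some $c>0$, every positive value of $e$ on a graph with
$|V|\ge2$ is at least $|V|^{-c}$.
\end{itemize}
\end{definition}

No margin is required under (E). Condition (M) covers the common convention that
outputs must be at least $3/4$ or at most $1/4$: replace $e$ by $2e-1/2$.

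\begin{definition}[Rectifier depth and size]
A \emph{rectifier} of $e$ is a subexpression $\sigma(f)$ with $\sigma$
rectifying. We write $\rs(e)$ for the number of distinct rectifiers of $e$, and
$\rd(e)$ for the largest number of rectifiers on a branch of its syntax tree.
\end{definition}

\paragraph{The connection with GNNs.}
A GNN layer applies an activation to affine functions of the features of a node
and of their sums over its neighbours (and over all nodes, if there is readout).
Unfolding a GNN gives an expression with one subexpression per neuron. Its size
is at most the number of rectifying neurons, because repeated subexpressions
count once. Its depth is at most the number of layers containing such neurons.
Lower bounds for expressions therefore apply to GNNs.

\section{Beyond a Bounded Number of Rectifiers}\label{sec:main}

Fix $k\ge1$. Each of our two queries is the last term of a sequence
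$g_1,\dots,g_{k+1}$. The query $\chain_k=g_{k+1}$ is given by
\begin{equation}\label{eq:chain}
g_1=\dm(\blue-\red),\qquad
g_{j+1}=\dm\relu(g_j)-\dm^{j+1}\red\quad(j\in[k]).
\end{equation}
The query $\fan_k=g_{k+1}$ is given by
\begin{equation}\label{eq:fan}
g_j=\dm^j(\blue-\red)\quad(j\in[k]),\qquad
g_{k+1}=\sum_{j=1}^k\bigl(\dm^{k+1-j}\relu(g_j)-\dm^{k+1}\red\bigr).
\end{equation}
Both have size $k$. The depth of $\chain_k$ is $k$, and the depth of $\fan_k$ is
$1$. Their featureless versions $\chain_k^\circ$ and $\fan_k^\circ$ are obtained
by replacing $\red$ everywhere, also inside $\blue$, by
\[
\red^\circ=\dm\dm\ell-\ell,\qquad\text{where }\ell=\trrelu(2-\dm1).
\]
This changes neither depth nor size.

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $e$ be an admissible expression, possibly with real
coefficients and readout.
\begin{enumerate}
\item If $e$ is Boolean equivalent to $\chain_k$ on coloured graphs, then
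$\rd(e)\ge k$.
\item If $e$ is Boolean equivalent to $\fan_k$ on coloured graphs, then
$\rs(e)\ge k$.
\end{enumerate}
The same holds on featureless graphs for $\chain^\circ_k$ and $\fan^\circ_k$.
\end{theorem}

Let $\Sigma$ be any set of eventually affine functions that contains $\relu$ and
$\trrelu$. Let $\mathcal B(d,w)$ be the class of Boolean queries of expressions
with activations in $\Sigma$, depth at most $d$ and size at most $w$.

\begin{corollary}\label{cor:grid}
Let $1\le d\le w$ and $d',w'\ge0$. On coloured or featureless graphs, with or
without readout,
\[
\mathcal B(d,w)\subseteq\mathcal B(d',w')\quad\Longleftrightarrow\quad
d\le d'\text{ and }w\le w'.
\]
\end{corollary}

\begin{proof}
The class $\mathcal B(d,w)$ contains the Boolean queries of $\chain_d$ and
$\fan_w$, or of their featureless versions. So Theorem~\ref{thm:main} gives the
implication from left to right. The converse holds by definition.
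\end{proof}

\begin{corollary}
For every $k\ge1$, some GNN with $k$ $\relu$ layers of width two and two linear
layers has a Boolean query that no GNN with $k-1$ $\relu$ layers expresses,
whatever its width and its number of linear and eventually constant layers.
\end{corollary}

\begin{proof}
A linear layer computes $(\blue,\red)$. The $j$-th $\relu$ layer computes
$(\relu(g_j),\dm^j\red)$, with $g_j$ as in \eqref{eq:chain}; note that
$\dm^j\red\ge0$. A final linear layer computes $\chain_k$.
\end{proof}

\begin{remark}
For local expressions satisfying (E), Theorem~\ref{thm:main} holds already on
trees. A local expression has the same value at $v$ as at the root of the tree of
non-backtracking walks from $v$, cut off at a sufficiently large length. Hence
equivalence on trees implies equivalence on all graphs.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We treat both queries together. Let $Q=g_{k+1}$ be either $\chain_k$ or $\fan_k$.
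Call an expression \emph{small} if its depth is less than $k$ (when
$Q=\chain_k$), or if its size is less than $k$ (when $Q=\fan_k$). Subexpressions
of small expressions are small.

\paragraph{Graphs from symmetric matrices.}
Let $C$ be a set of \emph{cells}, consisting of
\begin{itemize}
\item a blue \emph{root} $t$;
\item for every $\pi\in\{0,1\}^k$, two blue \emph{probes} with \emph{label} $\pi$;
\item for every $d\in[k+1]$, a blue \emph{anchor} $a_d^+$ and a red \emph{anchor}
$a_d^-$.
\end{itemize}
Let $r\in\R^C$ be the indicator vector of the red cells, and let $s=\one-2r$. A
\emph{point} is a pair $x=(A,n)$, where $A\in\R^{C\times C}$ is symmetric and
$0<A_{ij}<n$ for all $i,j$. We write $(X,N)$ for the corresponding variables, so
$X_{ij}=X_{ji}$.

An integer point $x$ defines a coloured graph $G(x)$. Cell $i$ contributes the
nodes $\{i\}\times\Z_{2n}$, which have the colour of $i$. Order $C$ arbitrarily.
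For $i<j$, join $(i,v)$ to $(j,v+c)$ for $0\le c<A_{ij}$. Join $(i,v)$ to
$(i,v\pm c)$ for $1\le c\le\lfloor A_{ii}/2\rfloor$, and also to $(i,v+n)$ if
$A_{ii}$ is odd. Every node of cell $i$ then has exactly $A_{ij}$ neighbours in
cell $j$. Finally, add two blue nodes: a \emph{hub}, adjacent to all red nodes,
and a \emph{leaf}, adjacent only to the hub. Let $C^*$ be $C$ together with the
hub and the leaf.

All nodes other than the leaf have degree at least two. So $\ell$ is the
indicator of the leaf, $\dm\ell$ is the indicator of the hub, and
\begin{equation}\label{eq:marker}
\red^\circ=\red\quad\text{on every }G(x).
\end{equation}

By induction, every expression is constant on each cell of $G(x)$. We regard its
value as a vector in $\R^{C^*}$, on which $\dm$ and $\gl$ act by the matrices
\[
M(A,n)=\begin{pmatrix}A&r&0\\2n\,r^\top&0&1\\0&1&0\end{pmatrix},
\qquad
J(n)=\begin{pmatrix}\one\\1\\1\end{pmatrix}
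\begin{pmatrix}2n\,\one^\top&1&1\end{pmatrix}.
\]

\paragraph{Linearisations and rotation degree.}
On suitable large graphs, every activation will act on each cell as an affine
function. The next definition describes the polynomials that result.

\begin{definition}[Linearisation]
Let $K$ be a subfield of $\R$. A \emph{linearisation} of $e$ over $K$ assigns a
vector $L(f)\in K[X,N]^{C^*}$ to each distinct subexpression $f$ of $e$, such
that $L$ respects sums and scalar multiples and
\begin{gather*}
L(1)=\one,\qquad L(\red)=(r,0,0),\qquad
L(\dm f)=M(X,N)L(f),\\
L(\gl f)=J(N)L(f),\qquad
L(\sigma(f))=D_{\sigma(f)}L(f)+c_{\sigma(f)}.
\end{gather*}
Here $c_{\sigma(f)}\in K^{C^*}$, and $D_{\sigma(f)}$ is a diagonal matrix whose
diagonal entries are slopes of $\sigma$.
\end{definition}

Let $T=\{i_0,i_1,i_2\}$ be a set of three probes, and let $\omega$ be a primitive
cube root of unity. Let $u$ be the vector with $u_{i_l}=\omega^l/\sqrt3$ and zeros
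outside $T$. Then $\bar u^\top u=1$ and $u^\top u=0$. For a complex number $z$
with $|z|=1$, put
\[
R=I+(z-1)\,u\bar u^\top+(z^{-1}-1)\,\bar uu^\top .
\]
We use the same letter for this matrix on $C$ and on $C^*$. It multiplies $u$ by
$z$ and $\bar u$ by $z^{-1}$, and it fixes their orthogonal complement. It is
thus unitary and real, so $R^\top R=I$. Since $1+\omega+\omega^2=0$, both $R$ and
$R^\top$ fix every vector that is constant on $T$. These vectors include $\one$,
$r$, $s$, and $\uv_i$ for $i\notin T$. We say that a diagonal matrix
\emph{splits} $T$ if its diagonal is not constant on $T$. A diagonal matrix that
does not split $T$ commutes with $R$.

\begin{definition}[Rotation degree]
For $p\in\R[X,N]$, expand $p(RXR^\top,N)=\sum_{l\in\Z}p_l(X,N)z^l$ as a Laurent
polynomial in $z$. The \emph{rotation degree} $\delta_T(p)$ is the largest $l$
with $p_l\ne0$. We set $\delta_T(0)=-\infty$.
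\end{definition}

\begin{lemma}\label{lem:degree}
Let $p,q\in\R[X,N]$. If $q$ divides a non-zero homogeneous component of $p$, then
$\delta_T(q)\le\delta_T(p)$.
\end{lemma}

\begin{proof}
Let $qq'$ be that component. The substitution $X\mapsto RXR^\top$ is linear, so
it does not mix components of different degrees. Hence
$\delta_T(qq')\le\delta_T(p)$. Since $\mathbb C[X,N]$ is an integral domain,
$\delta_T(qq')=\delta_T(q)+\delta_T(q')$. The Laurent polynomial
$q'(RXR^\top,N)$ is non-zero, as $z=1$ shows. It is real for $|z|=1$ and real
$X,N$, so $q'_{-l}$ is the complex conjugate of $q'_l$. Thus $\delta_T(q')\ge0$.
\end{proof}

\paragraph{What small expressions can compute.}
The rotation degree of a linearisation is controlled by its rectifiers alone.

\begin{lemma}\label{lem:upper}
Let $L$ be a linearisation of $e$, and let $i\in C^*\setminus T$. Then
$\delta_T(L(e)_i)\le2\rd(e)+1$. If none of the matrices $D_{\sigma(f)}$ splits
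$T$, then $\delta_T(L(e)_i)\le1$.
\end{lemma}

\begin{proof}
For a subexpression $f$, let $\widehat f=R^\top L(f)(RXR^\top,N)$. This map
respects sums and scalar multiples, and $\widehat1$ and $\widehat{\red}$ do not
depend on $z$. Because $R$ fixes $r$ and $\one$, we have
$M(RXR^\top,N)=RM(X,N)R^\top$ and $J(N)=RJ(N)R^\top$. Therefore
\[
\widehat{\dm f}=M(X,N)\widehat f,\qquad
\widehat{\gl f}=J(N)\widehat f,\qquad
\widehat{\sigma(f)}=(R^\top D_{\sigma(f)}R)\widehat f+R^\top c_{\sigma(f)}.
\]
The first two operations do not raise the degree in $z$. The vector
$R^\top c_{\sigma(f)}$ has degree at most one. The matrix $R^\top D_{\sigma(f)}R$
has degree at most two, and it does not depend on $z$ unless $D_{\sigma(f)}$
splits $T$. The latter requires $\sigma$ to be rectifying. By induction, all
entries of $\widehat e$ satisfy the two stated bounds. Finally, $R\uv_i=\uv_i$
gives $\widehat e_i=L(e)_i(RXR^\top,N)$.
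\end{proof}

\paragraph{The polynomial of the separating query.}
A \emph{pattern} is a sequence $E_1,\dots,E_k$ of diagonal $0/1$ matrices on $C$
such that $E_j(t)=1$, and $E_j(i)=\pi_j$ for every probe $i$ with label $\pi$.
The entries at the anchors are arbitrary. In $Q$, replace $\red$ by $r$, $\blue$
by $\one-r$, $\dm$ by $X$, and $\relu(g_j)$ by $E_jg_j$. The entry at the root is
the \emph{polynomial $P$ of the pattern}. For $\chain_k$ and $\fan_k$,
respectively, it is
\begin{align}
P&=\uv_t^\top\Bigl((XE_k)\cdots(XE_1)Xs
   -\sum_{j=1}^k(XE_k)\cdots(XE_{j+1})X^{j+1}r\Bigr),\label{eq:Pchain}\\
P&=\uv_t^\top\sum_{j=1}^k\bigl(X^{k+1-j}E_jX^js-X^{k+1}r\bigr).\label{eq:Pfan}
\end{align}
In both cases $P$ is homogeneous of degree $k+1$ and has integer coefficients.

\begin{lemma}\label{lem:lower}
If $Q=\chain_k$ and every $E_j$ splits $T$, then $\delta_T(P)\ge2k$. If
$Q=\fan_k$ and some $E_j$ splits $T$, then $\delta_T(P)\ge2$.
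\end{lemma}

\begin{proof}
Since $R$ fixes $\uv_t$, $r$ and $s$, substituting $RXR^\top$ for $X$ in $P$ has
the same effect as replacing each $E_j$ by $R^\top E_jR$. This matrix has degree
at most two in $z$. Its coefficient of $z^2$ is $\eta_j\bar u\bar u^\top$, where
\[
\eta_j=u^\top E_ju=\tfrac13\bigl(E_j(i_0)+\omega^2E_j(i_1)+\omega E_j(i_2)\bigr).
\]
We have $\eta_j\ne0$ exactly when $E_j$ splits $T$.

In \eqref{eq:Pchain}, only the first term contains all $k$ matrices $E_j$. So the
coefficient of $z^{2k}$ is
\[
\eta_1\cdots\eta_k\,(\uv_t^\top X\bar u)(\bar u^\top X\bar u)^{k-1}(\bar u^\top Xs).
\]
This is non-zero at $X=vv^\top$ for a generic real vector $v$.

In \eqref{eq:Pfan}, the coefficient of $z^2$ is
$\sum_j\eta_j(\uv_t^\top X^{k+1-j}\bar u)(\bar u^\top X^js)$. Evaluate it at
$X=\mu\,vv^\top+\rho\,\uv_{i_2}\uv_{i_2}^\top$, where
$v=(\uv_t-\uv_{i_1})/\sqrt2$. The vectors $v$ and $\uv_{i_2}$ are orthonormal,
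$v^\top s=0$, and $s_{i_2}=1$. The result is therefore
\[
-\tfrac12\,\bar u_{i_1}\bar u_{i_2}\sum_{j=1}^k\eta_j\,\mu^{k+1-j}\rho^j ,
\]
which is a non-zero polynomial in $\mu,\rho$ if some $\eta_j\ne0$.
\end{proof}

\paragraph{Small expressions cannot produce multiples of $P$.}
We now choose $T$ so that the upper and lower bounds conflict.

\begin{lemma}\label{lem:key}
Let $P$ be the polynomial of a pattern, $L$ a linearisation of a small expression
$e$, and $i\in C^*$. Then $P$ divides no non-zero homogeneous component of
$L(e)_i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:degree}, it suffices to find $T$ with
$\delta_T(L(e)_i)<\delta_T(P)$.

Let $Q=\chain_k$. There are four probes with label $(0,\dots,0)$ or
$(1,\dots,1)$. Let $T$ consist of three of them, all different from $i$. Both
labels occur in $T$, so every $E_j$ splits $T$. Lemmas~\ref{lem:upper}
and~\ref{lem:lower} give $\delta_T(L(e)_i)\le2k-1<2k\le\delta_T(P)$.

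Let $Q=\fan_k$. Call two probes equivalent if each matrix $D_{\sigma(f)}$ has the
same entry at both. At most $k-1$ of these matrices are not scalar, and each has
at most two distinct diagonal entries. So the $2^{k+1}$ probes fall into at most
$2^{k-1}$ classes, and some class has at least four members. Let $T$ consist of
three of them, all different from $i$. No $D_{\sigma(f)}$ splits $T$. Some $E_j$
does, since no three probes share a label. The same two lemmas give
$\delta_T(L(e)_i)\le1<2\le\delta_T(P)$.
\end{proof}

\paragraph{A generic point on the decision boundary.}
It remains to show that $P$ describes a boundary that every equivalent expression
has to detect. For a local expression $f$ and a matrix $A$ on $C$, let
$f[A]\in\R^C$ be the value of $f$ when $1$ is read as $\one$, $\red$ as $r$, and
$\dm$ as multiplication by $A$. We use the same notation for matrices on $C^*$.
The next two lemmas are proved in Appendix~\ref{app}.

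\begin{lemma}\label{lem:irreducible}
The polynomial of every pattern is irreducible over $\R$.
\end{lemma}

\begin{lemma}\label{lem:boundary}
For every countable field $K\subseteq\R$, there are a pattern, with polynomial
$P$, and a point $x^*$ such that:
\begin{enumerate}
\item $Q[A]_t=P(A)$ for all points $(A,n)$ in a neighbourhood of $x^*$;
\item $P$ takes positive and negative values in every neighbourhood of $x^*$;
\item every $q\in K[X,N]$ with $q(x^*)=0$ is divisible by $P$.
\end{enumerate}
\end{lemma}

The first is proved by restricting $X$ to a path with one loop. For the second,
we connect the root and the probes weakly to the anchors. A Vandermonde argument
then lets us prescribe the signs of all the $g_j$.

\paragraph{Every rectifier is needed.}
We now combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a small admissible expression $e$ has the same Boolean query as $Q$
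on all graphs $G(x)$. We derive a contradiction. By \eqref{eq:marker}, this also
proves the featureless statements.

Let $K$ be a countable field that contains the coefficients of $e$ and the
numbers $\alpha_\pm,\beta_\pm$ of its activations, and that is closed under these
activations. Such a field exists, since the closure of a finite set under
finitely many operations is countable. Take $P$ and $x^*$ from
Lemma~\ref{lem:boundary}.

\emph{Step 1: graphs on both sides of the boundary.}
Let $y=(A,n)$ be a rational point in the neighbourhood given by
Lemma~\ref{lem:boundary}(1). Let $\lambda\to\infty$ through integers for which
$\lambda y$ is integral. Each $g_j[\,\cdot\,]$ is continuous and positively
homogeneous of degree $j$ in the matrix. The matrix $M(\lambda y)/\lambda$
converges, and the rows of its limit indexed by $C$ are $(A\ \ 0\ \ 0)$. Hence
\[
\lambda^{-(k+1)}Q(G(\lambda y))_t=Q[M(\lambda y)/\lambda]_t
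\ \longrightarrow\ Q[A]_t=P(A).
\]
By Lemma~\ref{lem:boundary}(2), there are rational points $y_\nu\to x^*$ with
$(-1)^\nu P(y_\nu)>0$. We can thus choose integers $\lambda_\nu\ge\nu$ such that
$x_\nu=\lambda_\nu y_\nu$ is integral and $G_\nu=G(x_\nu)$ satisfies
$(-1)^\nu Q(G_\nu)_t>0$. By assumption,
\begin{equation}\label{eq:alternate}
e(G_\nu)_t>0\ \text{ for even }\nu,\qquad e(G_\nu)_t\le0\ \text{ for odd }\nu .
\end{equation}
Note that $G_\nu$ has $O(\lambda_\nu)$ nodes.

\emph{Step 2: non-constant entries diverge.}
Let $p$ be an entry of $L(f)$, where $L$ is a linearisation over $K$ of a small
expression $f$. Suppose that $p$ has total degree $d\ge1$, and let
$p^{\mathrm{top}}$ be its homogeneous component of degree $d$. By
Lemmas~\ref{lem:key} and~\ref{lem:boundary}(3),
\begin{equation}\label{eq:diverge}
\lambda_\nu^{-d}\,p(x_\nu)\ \longrightarrow\ p^{\mathrm{top}}(x^*)\ne0 .
\end{equation}

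\emph{Step 3: $e$ follows a linearisation.}
Fix one of the conditions (E), (M) that $e$ satisfies. Under (E), call a sequence
\emph{negligible} if it is eventually zero. Under (M), call it negligible if it
is $O(\lambda_\nu^{-c})$ for every $c>0$. Write $\approx$ for equality up to a
negligible sequence. We construct a linearisation $L$ of $e$ over $K$ with
\[
f(G_\nu)\approx L(f)(x_\nu)\qquad\text{for every subexpression }f\text{ of }e .
\]
Process the distinct subexpressions in order of length. The cases $1$, $\red$,
sums and scalar multiples are immediate. So are $\dm$ and $\gl$, since their
matrices on $G_\nu$ have entries of order $O(\lambda_\nu)$. For $\sigma(f)$, we
choose $D=D_{\sigma(f)}$ and $c=c_{\sigma(f)}$ entry by entry. Let $i\in C^*$ and
$p=L(f)_i$.
\begin{itemize}
\item Suppose that $p$ is a constant, so $p\in K$. Then
$\sigma(f(G_\nu)_i)\approx\sigma(p)$. Under (E), this holds because the argument
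eventually equals $p$. Under (M), it holds because $\sigma$ is Lipschitz near
$p$. Put $D(i)=\alpha_+$ and $c_i=\sigma(p)-\alpha_+p\in K$.
\item Otherwise, by \eqref{eq:diverge}, there are a sign $\pm$ and a constant
$\gamma>0$ with $\pm f(G_\nu)_i\ge\gamma\lambda_\nu$ for all large $\nu$. Hence
\[
\sigma(f(G_\nu)_i)\approx\alpha_\pm f(G_\nu)_i+\beta_\pm
\approx\alpha_\pm p(x_\nu)+\beta_\pm .
\]
Put $D(i)=\alpha_\pm$ and $c_i=\beta_\pm$.
\end{itemize}

\emph{Step 4: the contradiction.}
Let $p=L(e)_t$. If $p$ is not constant, then $e(G_\nu)_t$ tends to $+\infty$ or
to $-\infty$ by \eqref{eq:diverge}, which contradicts \eqref{eq:alternate}. So
$p$ is constant and $e(G_\nu)_t\to p$. The odd indices show that $p\le0$. For
even $\nu$, we then have
\[
0<e(G_\nu)_t\le e(G_\nu)_t-p,
\]
and the right-hand side is negligible. Under (E) this is impossible. Under (M) it
contradicts the margin, because $G_\nu$ has $O(\lambda_\nu)$ nodes.
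\end{proof}

\subsection{Comparison with earlier separations}

The closest result is that of Barcel\'o et al.~\cite{Power}. They show that no
local expression with eventually constant activations is Boolean equivalent to
$\dm\relu(2\dm\red-\dm1+1)-\dm1+4$, a query similar to $\chain_1=\fan_1$. Three
ingredients of our proof appear in theirs: cells joined by regular gadgets,
scaling until the activations saturate, and a point on the decision boundary that
avoids the polynomials of the competing expression. Their invariant says that the
value on one cell does not depend on two of the parameters. One $\relu$ destroys
that invariant. It also destroys the symmetry invariant of \cite{View}. The
rotation degree instead grows by a bounded amount with each rectifier, which is
why it separates all levels.

Khalife and Tonelli-Cueto \cite{KT} showed that GNNs using only sigmoid or tanh
cannot express all of graded modal logic with a fixed margin, and so miss some
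queries of $\relu$-GNNs. Queries of that logic are of no use under (M), where
$\trrelu$ is available for free. The idea of measuring polynomials by their
weights under a group action is standard in invariant theory.

\section{Arbitrary Bounded Activation Functions}\label{sec:bounded}

Theorem~\ref{thm:main} becomes false if all bounded activations are free and no
margin is required. The reason is that a network can then shrink its whole
computation into the interval where $\trrelu$ and $\relu$ agree.

\begin{proposition}\label{prop:margin}
Every expression whose only activation is $\relu$ is Boolean equivalent to an
expression with readout whose only activations are $\trrelu$ and the sigmoid.
Hence the margin in \textup{(M)} cannot be dropped.
\end{proposition}

\begin{proof}
The values of the subexpressions $f$ of the given expression are polynomially
bounded in $|V|$. Choose $c>0$ such that $|f(G)(v)|\le\exp(c|V|)$ for all $f$,
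$G$ and $v$. The expression $\varepsilon=\mathsf{sigmoid}(-c\,\gl1)$ has the same
value at all nodes, and this value lies in $(0,\exp(-c|V|))$. Define a
translation by
\[
1'=\varepsilon,\qquad\red'=\trrelu(\varepsilon+\red-1),\qquad
\relu(f)'=\trrelu(f'),
\]
and let it commute with the other operations. Since $|\varepsilon f|<1$,
induction shows that the value of $f'$ is $\varepsilon$ times the value of $f$.
So $f'$ and $f$ have the same sign.
\end{proof}

For numerical queries, boundedness alone gives a separation. The query below is
the one used in \cite{View}.

\begin{proposition}\label{prop:numerical}
Let $e$ be an expression, possibly with readout, whose activations are arbitrary
bounded functions. There is a constant $c$ such that, for every $n\ge1$, $e$
differs from $\relu(\dm\red-\dm\blue)$ by at least $n/4-c$ at some node of a
graph with $2n+4$ nodes.
\end{proposition}

\begin{proof}
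Take $n$ red nodes, $n$ blue nodes, and four further blue nodes $v_0,\dots,v_3$.
Join $v_1$ to the $n$ red nodes, $v_2$ to the $n$ blue nodes, and $v_3$ to all
$2n$ of them. Leave $v_0$ isolated. Put
$\Lambda(f)=f(v_1)+f(v_2)-f(v_3)-f(v_0)$. Then $\Lambda$ vanishes on $1$, on
$\red$, and on all expressions $\dm f$ and $\gl f$. Also,
$|\Lambda(\sigma(f))|\le4\sup|\sigma|$. Since $e$ is a fixed linear combination
of expressions of these five forms, $|\Lambda(e)|\le4c$ for some $c$ independent
of $n$. On the other hand, $\Lambda(\relu(\dm\red-\dm\blue))=n$. So the error is
at least $n/4-c$ at one of $v_0,\dots,v_3$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Linear layers, eventually constant layers and readout cannot make up for one
missing $\relu$ layer, or even for one missing $\relu$ neuron.
Table~\ref{tab} places this next to the earlier separations.

\begin{table}[ht]
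\centering\small
\caption{Separations in the presence of linear layers.}\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
Result & Queries & Rectifiers in the competitor & Readout & Features needed\\
\midrule
\cite{View} & numerical & none & no & yes\\
\cite{Power} & Boolean & none & no & yes\\
Theorem~\ref{thm:main}(1) & Boolean & any number, at depth $<k$ & yes & no\\
Theorem~\ref{thm:main}(2) & Boolean & $<k$, in any arrangement & yes & no\\
\bottomrule
\end{tabular}
\end{table}

We leave three questions open. First, Proposition~\ref{prop:margin} uses readout.
Do both hierarchies survive for local expressions when the sigmoid is free and no
margin is required? Second, are there Boolean queries for which greater rectifier
depth saves exponentially many rectifiers? Third, what happens when maximum
aggregation is also free? It does not commute with rotations, so
Lemma~\ref{lem:upper} does not cover it.

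\appendix
\section{Deferred Proofs for Section~\ref{sec:main}}\label{app}

Put $\kappa=1$ if $Q=\chain_k$, and $\kappa=k$ if $Q=\fan_k$.

\begin{proof}[Proof of Lemma~\ref{lem:irreducible}]
Expanding the matrix products in \eqref{eq:Pchain} or \eqref{eq:Pfan} gives
\[
P=\sum_{w}c(w)\,X_{w_0w_1}X_{w_1w_2}\cdots X_{w_kw_{k+1}},
\]
where $w$ ranges over the sequences of $k+2$ cells with $w_0=t$. The constant
sequence has $c(w)=\kappa$, because $r_t=0$ and $s_t=E_j(t)=1$. If $w_{k+1}$ is
red, then every term contributes a non-positive number to $c(w)$, and each term
$-X^{k+1}r$ contributes $-1$. So $c(w)\ne0$ in this case.

Fix a sequence $w$ of distinct cells that starts at $t$ and ends in a red cell.
Keep the variables $Y_0=X_{tt}$ and $Y_l=X_{w_{l-1}w_l}$ for $l\in[k+1]$, and set
all others to zero. The remaining variables form a path with a loop at $t$. In
this path, $w$ is the only walk of length $k+1$ from $t$ that uses the last edge.
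So $P$ becomes
\[
P'=c(w)\,Y_1\cdots Y_kY_{k+1}+W(Y_0,\dots,Y_k),
\]
where the coefficient of $Y_0^{k+1}$ in $W$ is $\kappa$. None of $Y_1,\dots,Y_k$
divides $W$. Thus $P'$ has degree one in $Y_{k+1}$, with coprime coefficients,
and so it is irreducible.

Suppose that $P=P_1P_2$ with non-constant factors. Both factors are homogeneous,
because $P$ is. Since $P'\ne0$, they remain non-zero under our substitution, and
therefore keep their positive degrees. This contradicts the irreducibility of
$P'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
\emph{The anchors.}
We can write $g_j=\dm h_j$ for $j\in[k+1]$. For $\chain_k$, take
$h_1=\blue-\red$ and $h_{j+1}=\relu(g_j)-\dm^j\red$. For $\fan_k$, take
\[
h_j=\dm^{j-1}(\blue-\red)\quad(j\in[k]),\qquad
h_{k+1}=\sum_{j=1}^k\bigl(\dm^{k-j}\relu(g_j)-\dm^k\red\bigr).
\]
Let $\Delta$ be the diagonal matrix with entry $d$ at $a_d^+$ and $a_d^-$, and
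with entry $0$ at the root and the probes. For $j\in[k]$, induction gives
$g_j[\Delta]_{a_d^\pm}=\pm d^j$. It follows that
\[
\bigl(h_j[\Delta]_{a_d^\pm}\bigr)_{j\in[k+1]}=\pm v_d,
\qquad\text{where }v_d=(1,d,\dots,d^{k-1},\kappa d^k).
\]
By Vandermonde's determinant, $v_1,\dots,v_{k+1}$ form a basis of $\R^{k+1}$.

\emph{Prescribing the signs.}
Give each probe $i$ with label $\pi$ the target vector
$b_i=(2\pi_1-1,\dots,2\pi_k-1,0)$, and give the root the target
$b_t=(1,\dots,1,0)$. For each of these cells $i$, write
\[
b_i=\sum_{d=1}^{k+1}\bigl(B_{i,a_d^+}-B_{i,a_d^-}\bigr)v_d
\qquad\text{with all }B_{i,a_d^\pm}\ge1 .
\]
Extend these numbers to a symmetric matrix $B$ whose other entries are zero. Let
$Z$ be the matrix with ones at $(t,a_1^+)$ and $(a_1^+,t)$ and zeros elsewhere.
Consider
\[
A=A(\varepsilon,\tau)=\Delta+\varepsilon(B+\tau Z),
\qquad\varepsilon>0,\quad|\tau|\le\tfrac12 .
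\]
If $i$ is the root or a probe, then
\[
\varepsilon^{-1}g_j[A]_i=\sum_{a\text{ anchor}}(B+\tau Z)_{ia}\,h_j[A]_a .
\]
Let $\varepsilon\to0$. By continuity, the following limits hold uniformly in
$\tau$:
\begin{itemize}
\item $\varepsilon^{-1}(g_j[A]_i)_{j\in[k+1]}\to b_i$ for every probe $i$;
\item $\varepsilon^{-1}(g_j[A]_t)_{j\in[k+1]}\to b_t+\tau v_1
=(1+\tau,\dots,1+\tau,\kappa\tau)$;
\item $g_j[A]_{a_d^\pm}\to\pm d^j$ for $j\in[k]$.
\end{itemize}
Define a pattern by setting $E_j(a_d^+)=1$ and $E_j(a_d^-)=0$, and let $P$ be its
polynomial. For a small fixed $\varepsilon$, the segment
$S=\{A(\varepsilon,\tau):|\tau|\le\frac12\}$ has two properties:
\begin{itemize}
\item[(a)] for all $A\in S$, $j\in[k]$ and $i\in C$, the value $g_j[A]_i$ is
positive if $E_j(i)=1$ and negative if $E_j(i)=0$;
\item[(b)] $Q[A]_t$ is negative at one end of $S$ and positive at the other.
\end{itemize}

\emph{Making the segment generic.}
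Only the variable $\xi=X_{t,a_1^+}$ changes along $S$, and it stays positive. The
other entries are non-negative constants. Since $S$ is compact, (a) and (b)
survive all sufficiently small changes of these constants. Change them so that
they are positive, and choose $n$ larger than all entries occurring on $S$. We can
make these choices so that the values of all variables other than $\xi$,
including $N$, are algebraically independent over $K$. Indeed, they can be chosen
one at a time, because every open interval contains a number that is
transcendental over any given countable field.

By (a), we have $\relu(g_j[A])=E_j\,g_j[A]$ for all $j\in[k]$ and all $A$ near
$S$. So $Q[A]_t=P(A)$ near $S$. By (b), the restriction of $P$ to $S$ is a
non-constant polynomial in $\xi$ that changes sign at some $A^*\in S$. The point
$x^*=(A^*,n)$ satisfies (1) and (2).

For (3), let $Y$ be the tuple of all variables other than $\xi$, and write
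$x^*=(\xi^*,y^*)$. Evaluation at $y^*$ identifies $K(Y)$ with $K(y^*)$. By
Lemma~\ref{lem:irreducible}, $P$ is irreducible in $K[Y][\xi]$, and it has
positive degree in $\xi$. By Gauss's lemma, it is primitive and irreducible over
$K(Y)$. Hence $P(\xi,y^*)$ is, up to a non-zero scalar, the minimal polynomial of
$\xi^*$ over $K(y^*)$. If $q\in K[X,N]$ vanishes at $x^*$, then $P$ therefore
divides $q$ in $K(Y)[\xi]$. Since $P$ is primitive, it also divides $q$ in
$K[Y][\xi]=K[X,N]$.
\end{proof}

\end{document}
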